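# Maximal Monotonicity of Diagonal Subdifferential Operators: a Necessary Condition on the Domain, Sufficient under Finite Defect

Claude

*Autonomous unpublished manuscript*

Let $f$ be a bifunction on a closed convex subset $C$ of a Banach space $X$. We assume that $f$ vanishes on the diagonal, is convex and lower semicontinuous in its second argument, and is either concave and upper semicontinuous in the first one, or monotone and upper hemicontinuous. We attach to $C$ a convex cone $D(C)\subset X^{**}/X$. If $D(C)$ is not a linear subspace, then the diagonal subdifferential of some such $f$ is empty everywhere. If the cone of $C$, or of a transversal section of $C$, is a finite dimensional subspace, then the diagonal subdifferential of every such $f$ is maximal monotone. This gives an exact criterion whenever $D(C)$ is finite dimensional, and so for all closed convex sets in quasi-reflexive spaces. The results persist when $X^{**}$ is replaced by the dual of a norming subspace, provided that $C$ is closed and $f(x,\cdot)$ is lower semicontinuous in the associated weak topology.

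*Keywords:* Equilibrium problem, maximal monotone operator, diagonal subdifferential, nonreflexive space

*2020 Mathematics Subject Classification:* 47H05, 49J35, 46B10

## 1. Introduction

Let $X$ be a real Banach space, $C\subset X$ a nonempty closed convex set, and $f:C\times C\to\mathbb R$ a function with $f(x,x)=0$ for all $x\in C$. Its *diagonal subdifferential operators* are given by

$$S_f(x)=\{u\in X^*: f(x,y)\ge\langle u,y-x\rangle\ \ \forall y\in C\},\tag{1}$$

$$R_f(x)=\{u\in X^*: -f(y,x)\ge\langle u,y-x\rangle\ \ \forall y\in C\}\tag{2}$$

for $x\in C$, and are empty outside $C$. The zeroes of $S_f$ are the solutions of the equilibrium problem [2], which asks for $x\in C$ with $f(x,y)\ge0$ for all $y\in C$. Maximal monotonicity of $S_f$ makes the theory of monotone inclusions available for this problem.

Iusem [10, Theorem 3.6] proved maximality for reflexive $X$ and $C=X$, when $f$ is continuous and concave-convex, together with a version for monotone $f$. He conjectured that reflexivity is superfluous. Hadjisavvas and Khatibzadeh [9] treated monotone bifunctions on arbitrary closed convex subsets of reflexive spaces. Boţ and Grad [3, Theorems 7 and 9] confirmed the conjecture by means of a criterion from [13]. They allow any Banach space and any $C$ such that

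$$\operatorname{cone}(C-x_0)\ \text{is a closed subspace for some } x_0\in C,\tag{3}$$

where $\operatorname{cone}A=\bigcup_{t>0}tA$. The nonreflexive constrained case was also studied by Iusem and Svaiter [11]; our comparisons refer to the statements in [3]. Condition (3) excludes basic sets such as the positive cones of $c_0$, $\ell^1$ and $L^1[0,1]$.

We ask on which sets $C$ the theorem is true. Fix a norming subspace $W\subset X^*$, the main choice being $W=X^*$. We require $C$ to be closed, and $f(x,\cdot)$ lower semicontinuous, in the topology $\sigma(X,W)$. For $W=X^*$ our assumptions on $f$ are exactly those of the two theorems of [3]. The weak\* limits in $W^*$ of bounded nets from $C$ generate, modulo $X$, a cone $D(C)$, which we call the *defect cone*. We prove the following.

- If $D(C)$ is not a subspace, there is a skew-symmetric concave-convex $f$ satisfying all the assumptions, with $S_f$ empty everywhere. If the closure of $D(C)$ is not a subspace, $f$ can be taken Hölder continuous on bounded sets (Theorem 4.2).
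- $S_f$ is maximal monotone if $D(C\cap K)$ is a finite dimensional subspace for some $\sigma(X,W)$-closed convex $K$ such that $\operatorname{cone}(C-K)$ is a closed subspace (Theorem 3.6). The reflexive case corresponds to $K=X$, and (3) to $K=\{x_0\}$. In both, the subspace is $\{0\}$.
- When $D(C)$ is finite dimensional, maximality holds for all $f$ if and only if $D(C)$ is a subspace (Theorem 4.3).

The surjectivity argument of [10] is not available without reflexivity. For sufficiency we solve a family of penalized problems in $W^*$, with solutions depending continuously on a finite dimensional parameter, and use Brouwer's theorem to reach a solution in $X$. The continuous selection adapts the scheme of Georgiev's parametric Borwein–Preiss principle [6], [7].

For necessity we build a nonlinear, transfinite version of the game "the larger integer wins", whose matrix is Gossez's skew operator [8]. Related triangular operators, arranged in infinitely many blocks, appear in Yang's counterexample to Rockafellar's sum conjecture [15].

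We do not characterize all sets of infinite dimensional defect. Example 4.5 shows that for them our necessary condition can be insufficient.

## 2. Monotonicity of the operators and the defect cone

Throughout, $W$ is a linear subspace of $X^*$ with $\|x\|=\sup\{\langle u,x\rangle:u\in W,\ \|u\|\le1\}$ for all $x\in X$. Then $X$ is isometrically a closed subspace of $Z=W^*$. We write $\tau$ for the weak\* topology of $Z$, $\overline A$ for the $\tau$-closure of $A$ in $Z$, and $q:Z\to Z/X$ for the quotient map. Topological terms without the prefix $\tau$ refer to the norm, and $B(x,r)$ is a closed ball of $X$.

A *domain* is a nonempty convex set $C\subset X$ with $\overline C\cap X=C$. For $W=X^*$, the domains are the nonempty closed convex sets. The assumptions on $f:C\times C\to\mathbb R$ are as follows.

A1) $f(x,x)=0$ for all $x\in C$.

A2) $f(x,\cdot)$ is convex and $\tau$-lower semicontinuous on $C$ for all $x\in C$.

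A3) $f(\cdot,y)$ is concave and upper semicontinuous for all $y\in C$.

A4) $f(x,y)+f(y,x)\le0$ for all $x,y\in C$, and each $f(\cdot,y)$ is upper semicontinuous on line segments.

We call $f$ *admissible* if it satisfies A1), A2), and at least one of A3), A4).

The next proposition collects known facts. Item *i)* is the diagonal concavity of [16], and *iii)* is Minty's argument, as in [2], [3].

**Proposition 2.1.** *Let $f$ be admissible on a domain $C$.*

i) *If $\bar y=\sum t_iy_i$ is a convex combination of points of $C$, then $\sum t_if(y_i,\bar y)\le0$.*

ii) *For each $x\in C$, $f(x,\cdot)$ is bounded below and $f(\cdot,x)$ is bounded above on bounded subsets of $C$.*

iii) *Let $K\subset C$ and $\varphi:X\to\mathbb R$ be convex, and let $x\in K$. If $f(y,x)+\varphi(x)\le\varphi(y)$ for all $y\in K$, then $f(x,y)+\varphi(y)\ge\varphi(x)$ for all $y\in K$.*

iv) *$S_f=R_f$, and this operator is monotone.*

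**Proof.** *i)* Under A3) the sum is at most $f(\bar y,\bar y)=0$. Under A4) it is at most $\sum_{i,j}t_it_jf(y_i,y_j)\le0$.

*ii)* A proper lower semicontinuous convex function has a continuous affine minorant. Apply this to $f(x,\cdot)$ and, under A3), to $-f(\cdot,x)$. Under A4) use $f(\cdot,x)\le-f(x,\cdot)$.

*iii)* For $y_t=x+t(y-x)$ with $0<t<1$,

$$0\le tf(y_t,y)+(1-t)f(y_t,x)\le tf(y_t,y)+t(1-t)(\varphi(y)-\varphi(x)).$$

Divide by $t$ and let $t\to0$.

*iv)* Item *iii)* with $\varphi=-u$ gives $R_f\subset S_f$. The reverse inclusion is immediate under A4). Under A3) it follows by applying the proof of *iii)* to $(x,y)\mapsto-f(y,x)$. Finally, let $u_i\in S_f(x_i)$ for $i=1,2$, and $m=(x_1+x_2)/2$. By *i)*,

$$-\tfrac12\langle u_1-u_2,x_1-x_2\rangle\le f(x_1,m)+f(x_2,m)\le0.\qquad\square$$

The *defect cone* of a domain $C$ is

$$D(C)=\{t\,q(\zeta):\ t\ge0,\ \zeta\in\overline A\ \text{ for some bounded }A\subset C\}.$$

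By its dimension we mean that of its linear span. Given $x_0\in C$, $r>0$ and a bounded $A\subset C$, we have $(1-\theta)x_0+\theta A\subset C\cap B(x_0,r)$ for small $\theta>0$. Hence

$$D(C)=\operatorname{cone}\,q\big(\overline{C\cap B(x_0,r)}\big).\tag{4}$$

So $D(C)$ is a convex cone, and it is a subspace if $C$ has a center of symmetry.

We say that a domain $K$ is *transversal* to $C$ if $\operatorname{cone}(C-K)$ is a closed subspace. This implies $C\cap K\ne\emptyset$.

**Proposition 2.2.** *Let $K$ be transversal to $C$ and let $y,z\in X$. There is a bounded domain $H$, transversal to $C$ and containing $y$ and $z$, with $D(C\cap H)=D(C\cap K)$.*

**Proof.** Take $x_0\in C\cap K$. Put $L=\operatorname{cone}(C-K)$, $K_1=K\cap B(x_0,1)$ and $V=\operatorname{span}\{y-x_0,z-x_0\}$. Let $U$ be a closed ball of $V$ centered at $0$ and containing $y-x_0$ and $z-x_0$. Since $U$ is compact, $H=K_1+U$ is a bounded domain, and it contains $y$ and $z$.

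Contracting $C$ and $K$ towards $x_0$ shows that $\operatorname{cone}(C-K_1)=L$. Thus $\operatorname{cone}(C-H)=L+V$, which is a closed subspace. By (4), $D(C\cap K)=D(C\cap K_1)\subset D(C\cap H)$.

For the other inclusion, note that $L\cap V$ is finite dimensional and is absorbed by the convex set $C-K_1$. So there are a polytope $P\subset C$ and $\theta>0$ with $-\theta(L\cap U)\subset P-K_1$. Let $c=k+v\in C\cap H$, with $k\in K_1$ and $v\in U$. Then $v\in L\cap U$, so $-\theta v=c'-k'$ for some $c'\in P$, $k'\in K_1$, and

$$\frac{\theta c+c'}{1+\theta}=\frac{\theta k+k'}{1+\theta}\in C\cap K_1.$$

Hence $\theta(C\cap H)$ lies in the $\tau$-compact set $(1+\theta)\overline{C\cap K_1}-P$. Take $\tau$-closures and apply $q$. □

## 3. A sufficient condition for maximal monotonicity

We use two classical results.

**Proposition 3.1.** *Let $g_1,g_2:X\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, with $\operatorname{cone}(\operatorname{dom}g_1-\operatorname{dom}g_2)$ a closed subspace. Then $(g_1+g_2)^*(u)=\min\{g_1^*(u_1)+g_2^*(u_2):u_1+u_2=u\}$ for all $u\in X^*$, and $\partial(g_1+g_2)=\partial g_1+\partial g_2$.*

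**Proof.** See [1]. □

**Proposition 3.2.** *Let $T$ be a nonempty compact convex set in a Hausdorff topological vector space, and $U$ a nonempty convex set. If $\phi:T\times U\to\mathbb R$ is convex and lower semicontinuous in the first variable and concave in the second, then $\min_T\sup_U\phi=\sup_U\min_T\phi$.*

**Proof.** See [5]. □

Let $\mathcal P$ be the set of convex, Lipschitz, $\tau$-lower semicontinuous functions $Z\to\mathbb R$. A functional in $Z^*$ need not belong to $\mathcal P$, but it has a useful majorant there.

**Proposition 3.3.** *For each $\sigma\in Z^*$ and each finite dimensional subspace $V\subset Z$ there is $\psi\in\mathcal P$ with $\psi\ge\sigma$ on $Z$ and $\psi=\sigma$ on $V$.*

**Proof.** Since $W$ separates the points of $Z$, some $u\in W$ agrees with $\sigma$ on $V$. Take $\psi=u+\|\sigma-u\|\operatorname{dist}(\cdot,V)$. The sublevel sets of $\operatorname{dist}(\cdot,V)$ are sums of $V$ and a $\tau$-compact ball, so they are $\tau$-closed. □

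Let now $f$ be admissible on a *bounded* domain $K$, so that $\overline K$ is $\tau$-compact. For $y\in K$, let $\hat f(y,\cdot)$ be the function on $\overline K$ whose epigraph is the closure in $(Z,\tau)\times\mathbb R$ of the epigraph of $f(y,\cdot)$. It is convex and $\tau$-lower semicontinuous. It is bounded below by Proposition 2.1 *ii)*, and it equals $f(y,\cdot)$ on $K$ by A2). For $\zeta\in\overline K$ and $p\in\mathcal P$ define the gap

$$G(\zeta,p)=p(\zeta)+\sup_{y\in K}\big[\hat f(y,\zeta)-p(y)\big].$$

The function $G(\cdot,p)$ is convex, $\tau$-lower semicontinuous and finite on $K$. Moreover,

$$G(\zeta,p')\le G(\zeta,p)+2\sup_{\overline K}|p-p'|.\tag{5}$$

The first item below is the compactness argument of Debrunner and Flor [4]. The second one locates the solution.

**Proposition 3.4.** *Let $p\in\mathcal P$.*

i) *There is $\zeta\in\overline K$ with $G(\zeta,p)\le0$.*

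ii) *Let $x\in K$, $\zeta_0\in\overline K$, $\delta>0$ and $p'=p+\delta\|\cdot-\zeta_0\|$. There is $\zeta\in\overline K$ with $G(\zeta,p')\le0$ and $\|\zeta-\zeta_0\|\le\|x-\zeta_0\|+2G(x,p)/\delta$.*

**Proof.** *i)* Let $P\subset K$ be a polytope, and put $\phi_y=f(y,\cdot)+p-p(y)$ for $y\in P$. By Proposition 2.1 *i)*, $\sum t_i\phi_{y_i}(\bar y)\le0$ for every convex combination $\bar y=\sum t_iy_i$ in $P$. Proposition 3.2, with $U$ the simplex of weights, shows that the compact sets $\{w\in P:\phi_y(w)\le0\}$ have the finite intersection property. Hence there is $x_P\in P$ with

$$f(y,x_P)+p(x_P)\le p(y)\qquad\forall y\in P.$$

Direct the polytopes by inclusion. Any $\tau$-cluster point $\zeta$ of $(x_P)$ satisfies $G(\zeta,p)\le0$.

*ii)* Perform this construction for $p'$, using polytopes which contain $x$. With $m=(x+x_P)/2$, convexity gives

$$\begin{aligned}0\le f(m,x)+f(m,x_P)&\le G(x,p)+p(m)-p(x)+p'(m)-p'(x_P)\\&\le G(x,p)+\tfrac\delta2\big(\|x-\zeta_0\|-\|x_P-\zeta_0\|\big).\end{aligned}$$

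Thus every $x_P$ satisfies the stated bound, and so does $\zeta$. □

We now obtain a solution in $K$ itself. The price is a penalty which is small on a prescribed finite set.

**Theorem 3.5.** *Let $f$ be admissible on a bounded domain $K$ such that $D(K)$ is a finite dimensional subspace. For every finite $Y\subset X$ and every $\varepsilon\in(0,1]$ there are $x\in K$ and $p\in\mathcal P$ such that $p\ge0$ on $X$, $p\le\varepsilon$ on $Y$, and*

$$f(y,x)+p(x)\le p(y)\qquad\forall y\in K.$$

**Proof.** Let $N=\dim D(K)$. If $N=0$, then $\overline K=K$ and Proposition 3.4 *i)* applies with $p=0$. Assume $N\ge1$, and fix $d>0$ with $d\ge\operatorname{diam}(\overline K\cup Y)$.

*Step 1: returning from $\overline K$ to $K$.* The function $\sup_{y\in K}f(y,\cdot)$ is finite and lower semicontinuous on the complete set $K$. By Baire's theorem it is bounded above by some $\beta\ge0$ on a set $K'=K\cap B(x_0,r)$, with $x_0\in K$ and $r>0$.

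By (4), the convex set $q(\overline{K'})$ absorbs the subspace $D(K)$. So we can choose $\eta_j^+,\eta_j^-\in\overline{K'}$, $1\le j\le N$, such that the $q(\eta_j^+)$ form a basis of $D(K)$ and $q(\eta_j^-)=-q(\eta_j^+)$. Let $\Sigma$ be the convex hull of these $2N$ points. Then

$$\hat f(y,\eta)\le\beta\qquad\forall y\in K,\ \eta\in\Sigma.\tag{6}$$

Take $\sigma_1,\dots,\sigma_N\in Z^*$ vanishing on $X$ and biorthogonal to the $\eta_j^+$. Put $s=(\sigma_1,\dots,\sigma_N)$ and $\kappa=\sum\|\sigma_j\|$. Then $|s(\zeta)|_1\le\kappa\operatorname{dist}(\zeta,X)$, and $s(\Sigma)$ is the unit ball of $(\mathbb R^N,|\cdot|_1)$. A point $\zeta\in\overline K$ belongs to $K$ exactly when $s(\zeta)=0$.

Given $\zeta\in\overline K$, put $\lambda=|s(\zeta)|_1$ and choose $\eta\in\Sigma$ with $\lambda s(\eta)=-s(\zeta)$. Then

$$x(\zeta):=\frac{\zeta+\lambda\eta}{1+\lambda}\in K,\qquad\|x(\zeta)-\zeta\|\le\lambda d.\tag{7}$$

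*Step 2: the penalties.* Let $V=\operatorname{span}(\Sigma\cup Y)$. By Proposition 3.3 there are $\psi_j^\pm\in\mathcal P$ with $\psi_j^\pm\ge\pm\sigma_j$, and equality on $V$. Put $M=\beta+1$ and $E=[-1,1]^N$. For $e\in E$ define

$$p_e^0=M\sum_{j=1}^N\big(\max\{e_j,0\}\,\psi_j^++\max\{-e_j,0\}\,\psi_j^-\big).$$

Thus $p_e^0\ge M\,e\cdot s$ on $Z$, with equality on $V$.

Let $\delta_k=2^{-k-1}\varepsilon/d$ for $k\ge0$. In Step 3 we construct continuous maps $\zeta_k:E\to\overline K$, and we set

$$p_e^k=p_e^0+\sum_{l<k}\delta_l\|\cdot-\zeta_l(e)\|\qquad(1\le k\le\infty).$$

Whatever these maps are, $p_e^k\in\mathcal P$, $p_e^k\ge0$ on $X$, and $p_e^k\le\varepsilon$ on $Y$. Also, $p^k_e$ depends continuously on $e$, uniformly on $\overline K$. By (6),

$$G(\eta,p_e^k)\le M\big(1+e\cdot s(\eta)\big)\le2M\qquad\forall\eta\in\Sigma,\ 0\le k\le\infty.\tag{8}$$

*Step 3: a continuous family of solutions.* Choose $\varepsilon_k\in(0,2^{-k})$ so small that, with $\lambda_k=\kappa\varepsilon_k/\delta_k$,

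$$\lambda_kd+2(\varepsilon_k+2M\lambda_k)/\delta_k<2^{-k}.\tag{9}$$

We construct the maps so that, for all $e\in E$,

$$G(\zeta_k(e),p_e^k)<\varepsilon_k,\qquad\|\zeta_{k+1}(e)-\zeta_k(e)\|<2^{-k}.\tag{10}$$

For each $e$, Proposition 3.4 *i)* gives $\zeta^e$ with $G(\zeta^e,p_e^0)\le0$. By (5), $G(\zeta^e,p_{e'}^0)<\varepsilon_0$ for all $e'$ in a neighborhood of $e$. Cover $E$ by finitely many such neighborhoods, and combine the corresponding points $\zeta^e$ by a subordinate partition of unity. By convexity of $G$, this gives a suitable $\zeta_0$.

Suppose that $\zeta_0,\dots,\zeta_k$ have been constructed. We claim that for each $e$ there is $\zeta^e\in\overline K$ with

$$G(\zeta^e,p_e^{k+1})\le0,\qquad\|\zeta^e-\zeta_k(e)\|<2^{-k}.$$

If $\operatorname{dist}(\zeta_k(e),X)\ge\varepsilon_k/\delta_k$, we take $\zeta^e=\zeta_k(e)$, because

$$G(\zeta_k(e),p_e^{k+1})\le G(\zeta_k(e),p_e^k)-\delta_k\operatorname{dist}(\zeta_k(e),X)\le0.$$

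Otherwise $|s(\zeta_k(e))|_1\le\lambda_k$. By (7), (8) and convexity, the point $x=x(\zeta_k(e))$ satisfies $\|x-\zeta_k(e)\|\le\lambda_kd$ and $G(x,p_e^k)\le\varepsilon_k+2M\lambda_k$. Proposition 3.4 *ii)* and (9) now prove the claim.

For $e'$ near $e$ we have $G(\zeta^e,p_{e'}^{k+1})<\varepsilon_{k+1}$ and $\|\zeta^e-\zeta_k(e')\|<2^{-k}$. Both conditions are convex in $\zeta^e$, so another partition of unity produces $\zeta_{k+1}$.

By (10), the maps $\zeta_k$ converge uniformly to a continuous $\zeta_\infty:E\to\overline K$. From (5), (10) and lower semicontinuity,

$$G(\zeta_\infty(e),p_e^\infty)\le0\qquad\forall e\in E.\tag{11}$$

*Step 4: choosing the parameter.* Let $\Pi$ be the Euclidean projection onto $E$. By Brouwer's theorem, the map $e\mapsto\Pi\big(e+s(\zeta_\infty(e))\big)$ has a fixed point $e$. Write $\zeta=\zeta_\infty(e)$ and $p=p_e^\infty$. Then $(e'-e)\cdot s(\zeta)\le0$ for all $e'\in E$, that is, $e\cdot s(\zeta)=|s(\zeta)|_1$.

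If $s(\zeta)=0$, take $x=\zeta\in K$. Otherwise the point $\eta$ in (7) satisfies $e\cdot s(\eta)=-1$, so $G(\eta,p)\le0$ by (8), and we take $x=x(\zeta)$. In both cases (11) and convexity give $G(x,p)\le0$, which is the required inequality. □

We can now prove the maximality theorem.

**Theorem 3.6.** *Let $C$ be a domain. Assume that some domain $K$ is transversal to $C$ and that $D(C\cap K)$ is a finite dimensional subspace. Then $S_f=R_f$ is maximal monotone in $X\times X^*$ for every admissible $f$ on $C$.*

**Proof.** By Proposition 2.1 *iv)*, only maximality remains. Let $(z,z^*)\in X\times X^*$ satisfy $\langle u-z^*,x-z\rangle\ge0$ whenever $u\in S_f(x)$. Fix $y\in C$ and $\delta>0$, and take $H$ as in Proposition 2.2.

Extend $-z^*$ to an element of $Z^*$. Proposition 3.3 gives $\psi\in\mathcal P$ with $\psi\ge-z^*$ on $X$, and equality at $y$ and $z$. Put $\varphi=\psi+\delta\|\cdot-z\|$. The bifunction $(a,b)\mapsto f(a,b)+\varphi(b)-\varphi(a)$ is admissible on the bounded domain $C\cap H$.

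For $\varepsilon\in(0,1]$, Theorem 3.5 with $Y=\{y,z\}$ provides $x_\varepsilon\in C\cap H$ and a penalty $p$ such that

$$f(a,x_\varepsilon)+(\varphi+p)(x_\varepsilon)\le(\varphi+p)(a)\qquad\forall a\in C\cap H.\tag{12}$$

Let $g_1=f(x_\varepsilon,\cdot)$ on $C$ and $g_2=\varphi+p$ on $H$, both extended by $+\infty$. By Proposition 2.1 *iii)*, $x_\varepsilon$ minimizes $g_1+g_2$. Since $H$ is transversal to $C$, Proposition 3.1 gives $u\in\partial g_1(x_\varepsilon)=S_f(x_\varepsilon)$ with $-u\in\partial g_2(x_\varepsilon)$. As $z\in H$,

$$\langle u,x_\varepsilon-z\rangle\le g_2(z)-g_2(x_\varepsilon)\le\langle z^*,x_\varepsilon-z\rangle-\delta\|x_\varepsilon-z\|+\varepsilon.$$

The assumption on $(z,z^*)$ yields $\|x_\varepsilon-z\|\le\varepsilon/\delta$. So $x_\varepsilon\to z$ as $\varepsilon\to0$, and $z\in C$.

Taking $a=y$ in (12) gives $f(y,x_\varepsilon)\le\varphi(y)-\varphi(x_\varepsilon)+\varepsilon$. Since $\varphi$ does not depend on $\varepsilon$, in the limit

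$$f(y,z)\le\varphi(y)-\varphi(z)=-\langle z^*,y-z\rangle+\delta\|y-z\|.$$

As $\delta$ and $y$ are arbitrary, $z^*\in R_f(z)=S_f(z)$. □

Theorem 3.6 contains Theorems 7, 9 and 10 of [3] and all three items of Iusem's theorem. In his second item, the convex function $f(x,\cdot)$ is bounded above by the continuous function $-f(\cdot,x)$, so it is continuous and A2) holds. His third item follows from the second by passing to $-f(y,x)$.

Here are three further situations covered by the theorem.

a) $X$ is a dual space, $W$ is its predual, and $C$ is *any* nonempty weak\* closed convex set. Then $Z=X$ and we take $K=X$. Here A2) means weak\* lower semicontinuity. This case is close to the criterion of [12], read in the predual.

b) $W=X^*$, and some weakly compact convex set is transversal to $C$. An example is the positive cone of $\ell^2(C[0,1])$, with $K=\{(\alpha_n\mathbf 1):\sum\alpha_n^2\le1\}$, because $C-K$ contains the unit ball. This cone spans the space and has empty interior, so (3) fails.

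c) $Z/X$ is finite dimensional and $C$ has a center of symmetry. Again we take $K=X$.

## 4. A necessary condition for maximal monotonicity

The counterexamples come from one skew-symmetric function. Let $I$ be a nonempty well-ordered set. Let $\Lambda$ be the cone of bounded families $a=(a_i)_{i\in I}$ of nonnegative numbers, and $|\cdot|$ the supremum norm. Write $r_+=\max\{r,0\}$ and

$$a_{<i}=\sup_{j<i}a_j\quad(\sup\emptyset=0),\qquad\Delta_i(a)=(a_i-a_{<i})_+.$$

Each $r\in[0,|a|)$ lies in exactly one interval $[a_{<i},a_i)$, namely for the first $i$ with $a_i>r$. Hence only countably many $\Delta_i(a)$ are positive, and $\sum_i\Delta_i(a)=|a|$. For $a,b\in\Lambda$ define

$$\Omega(a,b)=\sum_i\int_0^{\Delta_i(a)}\max\{b_{<i},\,b_i-c\}\,dc,$$

$$\Phi(a,b)=\Omega(a,b)-\tfrac12|a|^2+\tfrac12\big(|b|-|a|\big)_+^2.$$

**Proposition 4.1.**

i) *$\Phi(a,\cdot)$ is convex, nondecreasing, and lower semicontinuous for pointwise convergence.*

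ii) *$\Phi(a,b)=-\Phi(b,a)$.*

iii) *$\Phi(a,b)\le\frac12|b|^2$. If $|a|,|b|,|b'|\le R$, then $|\Phi(a,b)-\Phi(a,b')|\le2R|b-b'|$.*

iv) *For fixed $a$, $\Phi(a,b)\le\sum_i\Delta_i(a)(b_i-a_i)+o(|b-a|)$ as $|b-a|\to0$.*

**Proof.** *i)* The functions $b_i$, $b_{<i}$ and $|b|$ of $b$ have the three properties. Each summand of $\Omega$ is a nonnegative, continuous, convex, nondecreasing function of $(b_{<i},b_i)$. The last term of $\Phi$ is such a function of $|b|$.

*ii)* Give $r\in[a_{<i},a_i)$ the label $\ell_a(r)=(i,r-a_i)$, and order $I\times\mathbb R$ lexicographically. For such an $r$ and $c=a_i-r$,

$$\{r'\in[0,|b|):\ell_b(r')<\ell_a(r)\}=\big[0,\max\{b_{<i},b_i-c\}\big).$$

Thus $\Omega(a,b)$ is the area of the part of $[0,|a|)\times[0,|b|)$ where $\ell_b(r')<\ell_a(r)$. The points with equal labels lie on countably many lines. Therefore $\Omega(a,b)+\Omega(b,a)=|a||b|$, which gives *ii)*.

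*iii)* Use $\Omega(a,b)\le|a||b|$ and $|\Omega(a,b)-\Omega(a,b')|\le|a||b-b'|$.

*iv)* Let $\rho=|b-a|$ and $\Delta_i=\Delta_i(a)$. For $0<c<\Delta_i$ we have $\max\{a_{<i},a_i-c\}=a_i-c$ and

$$\max\{b_{<i},b_i-c\}\le b_i-c+(c-\Delta_i+2\rho)_+.$$

Since $\Omega(a,a)=\frac12|a|^2$, integration gives

$$\Phi(a,b)\le\sum_i\Delta_i(b_i-a_i)+2\rho\sum_i\min\{\Delta_i,2\rho\}+\tfrac12\rho^2.$$

The second sum tends to $0$ with $\rho$, by dominated convergence. □

The next theorem needs neither separability nor any bound on the dimension of $D(C)$.

**Theorem 4.2.** *Let $C$ be a domain.*

i) *If $D(C)$ is not a subspace, there is $f$ on $C\times C$ satisfying* A1)–A4) *and $f(x,y)=-f(y,x)$, such that $S_f(x)=\emptyset$ for every $x$.*

ii) *If the norm closure of $D(C)$ is not a subspace, this $f$ can be chosen jointly Hölder continuous of every order $\alpha<1$ on bounded sets.*

**Proof.** Translating, assume $0\in C$, and put $C_1=C\cap B(0,1)$. In case *i)*, use (4) to choose $\xi\in\overline{C_1}$ with $-q(\xi)\notin D(C)$, and let $U=W$.

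In case *ii)*, choose $\xi\in\overline{C_1}$ with $-q(\xi)$ outside the closure of $D(C)$. Separation gives $\sigma\in Z^*$ vanishing on $X$, nonnegative on $\overline{C_1}$, with $\sigma(\xi)=1$. In this case let $U=\{u\in W:\|u\|\le\|\sigma\|\}$.

For $n\ge3$ put $t_n=2^{-n}$, so that $\sum_{n\ge3}nt_n=1$. Define

$$I_n=\{u\in U:\ u\ge-t_n\text{ on }C_1,\ \langle u,\xi\rangle>\tfrac12\}.$$

*Step 1: for every $x\in C$, some $u\in I_n$ satisfies $\langle u,x\rangle\le t_n$.* Let $T$ be the convex hull of $\overline{C_1}\times\{0\}$ and the two points $(-x,0)$, $(\xi,1)$. It is compact in $(Z,\tau)\times\mathbb R$. We claim that

$$\sup_{u\in U}\langle u,\zeta\rangle\ge r\qquad\forall(\zeta,r)\in T.$$

In case *ii)* the supremum is $\|\sigma\|\|\zeta\|\ge\sigma(\zeta)\ge r$. In case *i)* it is infinite unless $\zeta=0$. If $\zeta=0$, then $-r\,q(\xi)\in D(C)$, so $r=0$.

By Proposition 3.2, some $u\in U$ satisfies $\langle u,\zeta\rangle-r\ge-t_n$ on $T$. This $u$ is as required.

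*Step 2: the bifunction.* Well-order each $I_n$, and let $\Phi_n$ be the corresponding function $\Phi$. For $y\in C$ define the family $\gamma^n(y)$ by

$$\gamma^n_u(y)=\big(2-\langle u,y\rangle/t_n\big)_+\qquad(u\in I_n).$$

Since $y/\max\{1,\|y\|\}\in C_1$, and by Step 1,

$$1\le|\gamma^n(y)|\le3+\|y\|.\tag{13}$$

Set

$$f_n(x,y)=\Phi_n\big(\gamma^n(x),\gamma^n(y)\big),\qquad f=\sum_{n\ge3}nt_nf_n.$$

By Proposition 4.1, each $f_n$ is skew-symmetric, and is convex and $\tau$-lower semicontinuous in $y$. Also,

$$-\tfrac12(3+\|x\|)^2\le f_n(x,y)\le\tfrac12(3+\|y\|)^2.\tag{14}$$

So the series converges. The lower bound does not depend on $y$, so $f$ inherits A2). Skew-symmetry then gives A1), A3) and A4).

In case *ii)*, $\gamma^n$ is Lipschitz with constant $\|\sigma\|/t_n$. By (14) and Proposition 4.1 *iii)*, on each bounded set there is $c$, independent of $n$, with

$$|f_n(x,y)-f_n(x,y')|\le c\min\{1,\|y-y'\|/t_n\}\le c\,t_n^{-\alpha}\|y-y'\|^\alpha.$$

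Since $\sum nt_n^{1-\alpha}<\infty$ and $f$ is skew-symmetric, joint Hölder continuity follows.

*Step 3: there are no subgradients.* Suppose that $v\in S_f(x)$. Fix $n\ge3$ and put $a=\gamma^n(x)$. By (13) there is a finite $J\subset I_n$ with $\Delta_u(a)>0$ for $u\in J$ and $\sum_{u\in J}\Delta_u(a)\ge\frac12$.

For $u\in J$ we have $a_u>0$, hence $\langle u,x\rangle<2t_n\le\frac14$. Since $\xi\in\overline{C_1}$, there is $y\in C_1$ with $\langle u,y\rangle>\frac12$ for all $u\in J$.

Let $y_\theta=x+\theta(y-x)$. Put $h_u=-1/(4t_n)$ for $u\in J$, and $h_u=4$ otherwise. For small $\theta>0$ we have $\gamma^n(y_\theta)\le a+\theta h$. On $J$ this holds because $\gamma^n_u$ is affine near $x$. Off $J$ it follows from convexity and (13). Items *i)* and *iv)* of Proposition 4.1 give

$$\limsup_{\theta\downarrow0}\frac{f_n(x,y_\theta)}\theta\le\sum_u\Delta_u(a)h_u\le-\frac1{8t_n}+4(3+\|x\|).$$

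For $m\ne n$, convexity and (14) give $f_m(x,y_\theta)\le\theta f_m(x,y)\le8\theta$. Summing with the weights $mt_m$,

$$-\|v\|(1+\|x\|)\le\langle v,y-x\rangle\le\limsup_{\theta\downarrow0}\frac{f(x,y_\theta)}\theta\le-\frac n8+4(3+\|x\|).$$

This is impossible for large $n$. □

Combining Theorems 3.6 and 4.2, we obtain the characterization.

**Theorem 4.3.** *Let $C$ be a domain satisfying one of the following conditions:*

i) *$D(C)$ is finite dimensional;*

ii) *$W=X^*$, and $D(C\cap K)$ is finite dimensional for some domain $K$ which is transversal to $C$ and has a center of symmetry.*

*Then $S_f$ is maximal monotone for every admissible $f$ on $C$ if and only if $D(C)$ is a subspace. In case i), the equivalence also holds with "every continuous, skew-symmetric, admissible $f$".*

**Proof.** Necessity follows from Theorem 4.2. In case *i)* we may use its second item, because a finite dimensional convex cone whose closure is a subspace is itself a subspace. Sufficiency in case *i)* is Theorem 3.6 with $K=X$.

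In case *ii)*, $D(K)$ is a subspace. By Theorem 3.6 it suffices to show that $D(C\cap K)=D(C)\cap D(K)$, where the inclusion $\subset$ is clear.

Let $C_1,K_1$ be the intersections of $C,K$ with $B(x_0,1)$, for some $x_0\in C\cap K$. Then $L=\operatorname{cone}(C_1-K_1)=\operatorname{cone}(C-K)$ is a closed subspace. By Proposition 3.1, the support function of $C_1\cap K_1$ is the infimal convolution of those of $C_1$ and $K_1$. Hence $\overline{C_1}\cap\overline{K_1}=\overline{C_1\cap K_1}$.

A small positive multiple of any element of $D(C)\cap D(K)$ has the form $q(\eta)=q(\eta')$, with $\eta\in\overline{C_1}$ and $\eta'\in\overline{K_1}$. Then $\eta'-\eta\in X\cap\overline L=L$, so $t(\eta'-\eta)=c-k$ for some $t>0$, $c\in C_1$, $k\in K_1$. Consequently

$$\frac{t\eta+c}{1+t}=\frac{t\eta'+k}{1+t}\in\overline{C_1\cap K_1},$$

and $q(\eta)\in D(C\cap K)$. □

Condition *i)* holds for every domain when $Z/X$ is finite dimensional. One such case is $W=X^*$ with $X$ quasi-reflexive, as in James' space. Another is a dual space $X$, with $W$ spanned by the predual and finitely many functionals $u_1,\dots,u_m\in X^*$. The latter covers weak\* closed convex sets cut by finitely many arbitrary continuous linear constraints.

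Theorem 4.2 also gives exact answers in two classical settings where the defect can be infinite dimensional.

**Corollary 4.4.** *Let $W=X^*$. Consider the statement that $S_f$ is maximal monotone for every continuous concave-convex $f$ on $C\times C$ which vanishes on the diagonal.*

i) *If $C$ is the positive cone of a Banach lattice $X$ with order continuous norm, the statement holds if and only if $X$ is reflexive.*

ii) *If $C\subset c_0$ is closed and convex with affine hull $c_0$, the statement holds if and only if $C$ has nonempty interior.*

**Proof.** Sufficiency follows from Theorem 3.6. For necessity we may assume $0\in C$, and we verify the hypothesis of Theorem 4.2 *ii)*. Put $C_1=C\cap B(0,1)$. In both cases $C_1-C_1$ is absorbing. By the theorems of Baire and Goldstine, the $\tau$-compact set $\overline{C_1}-\overline{C_1}$ contains a ball of $X^{**}$. So $D(C)$ spans $X^{**}/X$.

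*i)* Here $X$ is a closed ideal of $X^{**}$ [14, Theorem 2.4.2], so $X^{**}/X$ is a Banach lattice. Its positive cone is closed and pointed, and contains $D(C)$. If $X$ is not reflexive, then $D(C)\neq\{0\}$, and its closure is not a subspace.

*ii)* Suppose that $C$ has empty interior. Let $P_n$ be the convex hull of the first $n$ unit vectors and their negatives. Write these $2n$ vectors as $m(c_j'-c_j)$, with $c_j,c_j'\in C$ and a common $m>0$. Then $C+P_n\subset(2nm+1)C-m\sum_jc_j$. So the closed convex set $C+P_n$ has empty interior.

Separating it from a point of norm less than $1/n$, we obtain $u_n\in\ell^1$ with $\|u_n\|=1$ and $u_n\ge-1/n$ on $C+P_n$. The sequence $(u_n)$ is weak\* null, but by Schur's theorem it is not weakly null. It therefore has a nonzero weak\* cluster point in $X^{***}$, which vanishes on $X$ and is nonnegative on $\overline{C_1}$. Since $D(C)$ spans $X^{**}/X$, its closure is not a subspace. □

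On the positive cone of $\ell^1$ both behaviors occur. Every admissible $f$ which is weak\* lower semicontinuous in $y$ gives a maximal monotone operator, by case a) of Section 3. Yet some concave-convex $f$, Hölder continuous on bounded sets, gives the empty operator. Thus a condition on $C$ alone could not replace the choice of $W$ in Theorem 3.6.

Finally, the finite dimensionality assumptions cannot simply be deleted from Theorems 3.6 and 4.3.

**Example 4.5.** Let $X=c_0(\mathbb N\times\mathbb N)$, $W=X^*$ and $C=\{x:|x_{n,i}|\le2^{-n}\ \forall n,i\}$. Since $C$ is symmetric, $D(C)$ is a subspace. With $I=\mathbb N$, put

$$\gamma_i^n(x)=1-2^nx_{n,i},\qquad f(x,y)=\sum_n2^{-n}\Phi\big(\gamma^n(x),\gamma^n(y)\big).$$

We have $1\le|\gamma^n(x)|\le2$, so $f$ is continuous, skew-symmetric and admissible by Proposition 4.1.

Let $v\in S_f(x)$. If $\Delta_i(\gamma^n(x))>0$, the coordinate $x_{n,i}$ can be increased within $C$, and Proposition 4.1 *iv)* gives $v_{n,i}\le-\Delta_i(\gamma^n(x))$. Hence $\sum_i|v_{n,i}|\ge1$ for every $n$, which contradicts $v\in\ell^1(\mathbb N\times\mathbb N)$. So $S_f$ is empty everywhere.

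We leave open which further property of a domain of infinite dimensional defect completes the necessary condition to a characterization.
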